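# Memory-Universal Prediction at the Minimax Exponent under Unknown Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the best one-step predictor of a bounded, stationary, strongly mixing process from $N$ observations. Suppose the predictor has unknown memory $q$ and unknown Sobolev smoothness $s$. For mixing coefficients of order $\exp(-cj^\beta)$, with $c$ and $\beta$ known, Modha and Masry bounded the integrated squared error by $O((\ln N/N)^{\frac{2s}{2s+q}\frac{\beta}{\beta+1}})$. We allow coefficients of order $j^{-\theta}$ for any unknown $\theta>0$, and show that the minimax exponent is
$$\min\Big\{\frac{2s}{2s+q},\ \frac{\theta}{1+\theta},\ \frac{2s\theta}{2s+q\theta}\Big\}.$$
One estimator attains this exponent for all $q,s,\theta$. When $\theta>\max\{1,2s/q\}$, penalized least squares attains the exact rate $N^{-2s/(2s+q)}$, and this threshold cannot be lowered. Neither absolute regularity nor a lower bound on the stationary density is required. We also improve the rate for neural networks, and prove consistency under infinite memory with no density assumption.

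KEY WORDS: memory-universality, strong mixing, minimax rates, complexity regularization, lower isometry, estimator selection.

## I Introduction

A forecaster seldom knows how much of the past matters, or how quickly dependence fades. Let $\{X_t\}$ be a bounded stationary process, write $X_{(i,j)}=(X_i,\dots,X_j)$, and define the predictor functions
$$m_p(x)=E[X_0\mid X_{(-p,-1)}=x],\qquad 1\le p\le\infty .$$
The task is to estimate $m_\infty$ from $X_1,\dots,X_N$. Modha and Masry [16] call an estimator *memory-universal* if, whenever $m_\infty=m_q$ for a finite $q$, it converges as fast as an estimator that is told $q$.

Their estimators have this property in the sense of equal upper bounds. The bounds are
$$(\ln N/N)^{\frac{2s}{2s+q}\frac{\beta}{\beta+1}}\qquad\text{and}\qquad(\ln N/N)^{\frac12\frac{\beta}{\beta+1}},\tag{1}$$
for Sobolev predictors and for predictors of bounded spectral norm respectively [16, Theorems 4.2 and 3.2]. Both require exponential strong mixing with known exponent $\beta$. Whether that knowledge can be avoided is left unresolved in [16, Remark 6.7].

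We measure memory-universality against the minimax risk with known memory, and obtain the following results.

1. Under the hypotheses of [16, Theorem 4.2], the first rate in (1) improves to $N^{-2s/(2s+q)}$. For $\beta=1$ this doubles the exponent. Polynomial mixing of unknown order $\theta>\max\{1,2s/q\}$ already suffices (Theorem 3.2(a)).
2. Below that threshold this rate is impossible, even with known memory. We find the minimax exponent for every $\theta>0$ and attain it without knowing $q$, $s$ or $\theta$ (Theorems 3.1 and 3.2(b)).
3. The second rate in (1) improves to $N^{-1/2+o(1)}$ whenever $\theta\ge1$. For $\theta\le1$ we obtain the optimal exponent (Theorem 4.1).

Prediction errors are martingale differences, so the error at the observed points can be controlled without mixing. The difficulty is to pass from the observed points to the stationary law. The usual coupling with independent blocks requires absolute regularity, which strong mixing does not provide. We replace it by two tools: a lower isometry inequality with no small-ball hypothesis (Lemma 7.2), and a validation rule that encloses random estimators between deterministic quantile functions (Theorem 5.2). Remark 6.1 compares our results with the literature since [16].

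Section II fixes the assumptions. Sections III and IV treat trigonometric polynomials and neural networks, and Section V gives the two abstract bounds behind them. Section VI contains remarks, and Section VII the proofs.

## II Preliminaries

Let $\mathcal F_t=\sigma(X_i:i\le t)$. Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(X_i:i\ge j)$.

**ASSUMPTION 2.1 (polynomial strong mixing)** *For some $\theta>0$ and $R\ge1$, we have $\alpha(j)\le Rj^{-\theta}$ for all $j\ge1$.*

**ASSUMPTION 2.2 (compactness)** *The process is stationary and $|X_0|\le1$.*

The exponential condition of [16] implies Assumption 2.1 for every $\theta$, with a suitable $R$.

For functions $f,g$ of the past, $r(f,g)$ denotes the integral of $(f-g)^2$ under the law of $X_{(-\infty,-1)}$. The risk of an estimator $\hat m$ is $E\,r(\hat m,m_\infty)$, as in [16]. Write $\operatorname{clip}(y)=\max\{-1,\min\{y,1\}\}$, and set
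$$b=\frac{\theta}{1+\theta},\qquad \ell=\ln N,\qquad \Lambda=\exp(\ell^{4/5}),\qquad \bar p=\lfloor\ell^{1/4}\rfloor,\qquad W_t=X_{(t-\bar p,t-1)}.$$
Note that $\Lambda=N^{o(1)}$.

Let $L=\lceil\ell^4\rceil^{\lceil\ell^{3/4}\rceil}$, and let $T$ be the largest power of two not exceeding $N/(4L)$. Define the blocks
$$\mathcal B_i=\{(2i-1)T+1,\dots,2iT\},\qquad 1\le i\le L.$$
They lie in the first half of the sample. For large $N$ we have $LT\ge N/8$ and $T\ge N/\Lambda$.

Constants $C$ depend only on $\theta,R$ and, where these occur, $q,s$. All bounds are asserted for $N\ge N_0$, where $N_0$ has the same dependence. An estimator is set to zero when $N$ is too small for its definition. Minimizers are chosen measurably.

## III Predictor Estimation using Trigonometric Polynomials

### A Trigonometric Polynomials

For each $p$, let $\varphi_{p,1},\varphi_{p,2},\dots$ list the functions $1$, $\cos(\pi w\cdot x/2)$ and $\sin(\pi w\cdot x/2)$ on $[-1,1]^p$. Take one $w$ from each pair $\pm w\in\mathbb Z^p\setminus\{0\}$, and order the list by increasing $\|w\|_\infty$.

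A parameter is a tuple $\nu=(p,M,d,c)$, with integers $1\le p\le\bar p$ and $1\le M,d\le N$, and with $c\in\mathbb R^M$ satisfying
$$|\nu|_*^2:=\sum_{i\le M}ic_i^2\le N\exp(-\ell^{9/10}).\tag{2}$$
Put $f_\nu=\sum_{i\le M}c_i\varphi_{p,i}$, which acts on the latest $p$ coordinates of its argument. Put also $u(\nu)=(|\nu|_*^2-\ell)_+/N$. For $0<\tau\le1$ define
$$\operatorname{pen}_\tau(\nu)=\frac{24(p+dM)}{N-\bar p}+\sum_{i\le M}(i/M)^dc_i^2+u(\nu)^\tau .\tag{3}$$
The first two terms absorb the noise without a logarithmic loss. The third controls the error away from the sample.

### B Estimation Schemes and Memory-Universality

**ASSUMPTION 3.1 (finite memory)** *For some finite $q$, $m_\infty(X_{(-\infty,-1)})=m_q(X_{(-q,-1)})$ almost surely.*

**ASSUMPTION 3.2 (smoothness and density)** *For some integer $s\ge1$, the function $m_q$ has norm at most $R$ in the Sobolev space $W^{s,2}([-1,1]^q)$. The vector $X_{(1,q)}$ has a density bounded by $R$.*

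These are Assumptions 3.2, 4.1 and 4.2 of [16], with the bounds named. Let $\mathcal P(q,s,\theta,R)$ be the class of processes satisfying Assumptions 2.1, 2.2, 3.1 and 3.2. Set
$$\sigma=\frac{2s}{q},\qquad\kappa_0=\frac{\sigma}{1+\sigma},\qquad\kappa=\min\Big\{\kappa_0,\ b,\ \frac{\sigma\theta}{\sigma+\theta}\Big\}.$$

**THEOREM 3.1 (memory $q$ is known: lower bound)** *There is $R_0(q,s,\theta)$ such that the following holds for $R\ge R_0$. If $p\ge q$ and $\hat m$ is any estimator whose output is a function of the latest $p$ values, then*
$$\sup_{\mathcal P(q,s,\theta,R)}E\,r(\hat m,m_\infty)\ge C^{-1}2^{-p}N^{-\kappa}.$$

With $p=q$ this bounds the minimax risk for estimating $m_q$ when all class parameters are known. With $p=\bar p$ it also covers our estimators, since $2^{\bar p}=N^{o(1)}$. Sub-section VII.D gives the proof.

For unknown memory we use two schemes.

> **Input:** $\tau\in(0,1]$.
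>
> **Estimation scheme:** Choose $\hat\nu$ to minimize
> $$\frac1{N-\bar p}\sum_{t=\bar p+1}^N[X_t-f_\nu(W_t)]^2+\operatorname{pen}_\tau(\nu).$$
> **Output:** $\hat m_N^\tau=\operatorname{clip}(f_{\hat\nu})$.

*Figure 1: Penalized least squares.*

> **Inputs:** Procedures $\mathcal A_1,\dots,\mathcal A_H$, each mapping $T$ consecutive observations to a function $[-1,1]^{\bar p}\to[-1,1]$.
>
> **Estimation scheme:**
> 1. Run $\mathcal A_j$ on block $\mathcal B_i$. Let $F_{j,i}(x)$ be its output, evaluated after rounding each coordinate of $x$ to the nearest multiple of $N^{-4}$.
> 2. Let $\hat Q_j^\gamma(x)$ be the $\lceil\gamma L\rceil$-th smallest of $F_{j,1}(x),\dots,F_{j,L}(x)$.
> 3. Choose $\hat\jmath$ to minimize
> $$\sum_{N/2<t\le N}\big\{[X_t-\hat Q_j^{0.2}(W_t)]^2+[X_t-\hat Q_j^{0.8}(W_t)]^2\big\}.$$
>
> **Output:** The pointwise median $\hat Q_{\hat\jmath}^{0.5}$.

*Figure 2: Selection by validated quantiles.*

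Set $\hat m_N=\hat m_N^{1/2}$. Let $\tilde m_N$ be the output of Figure 2 for the following list of procedures: the estimators $\hat m_T^{\tau}$ with $\tau=j/\lceil\ell\rceil$, $1\le j\le\lceil\ell\rceil$, and the network estimator $\hat m_T^{\rm net}$ of Section IV. Neither $\hat m_N$ nor $\tilde m_N$ uses $q$, $s$, $\theta$ or $R$.

**THEOREM 3.2 (memory, smoothness and mixing rate are unknown)** *The following bounds hold for every process in $\mathcal P(q,s,\theta,R)$.*

*(a) If $\theta>\max\{1,2s/q\}$, then* $\;E\,r(\hat m_N,m_\infty)\le CN^{-2s/(2s+q)}$.

*(b) For every $\theta>0$,* $\;E\,r(\tilde m_N,m_\infty)\le\Lambda^5N^{-\kappa}=N^{-\kappa+o(1)}$.

We derive this from Theorems 5.1 and 5.2 in Sub-section VII.C.

**REMARK 3.1 (three regimes)** Theorems 3.1 and 3.2 identify the same optimal exponent with and without knowledge of the memory.

| Range | Exponent $\kappa$ |
|---|---|
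| $\theta\ge\max\{1,2s/q\}$ | $2s/(2s+q)$ |
| $2s\ge q$ and $\theta\le2s/q$ | $\theta/(1+\theta)$ |
| $2s\le q$ and $\theta\le1$ | $2s\theta/(2s+q\theta)$ |

### C Consistent Estimation of $m_\infty$

**THEOREM 3.3 (consistency)** *Under Assumptions 2.1 and 2.2 alone, the risks of $\hat m_N$ and $\tilde m_N$ tend to zero.*

This removes both the exponential mixing and the density hypotheses from [16, Theorem 4.3]. It is proved in Sub-section VII.C.

## IV Predictor Estimation using Neural Networks

### A Neural Networks

Let $\psi_1,\psi_2,\dots$ list the logistic units $x\mapsto(1+e^{-w\cdot x-w_0})^{-1}$ on $[-1,1]^{\bar p}$ whose weights and bias lie in $N^{-1}\mathbb Z\cap[-N,N]$. There are $(2N^2+1)^{\bar p+1}$ of them. We use networks $\sum_ic_i\psi_i$ with $\|c\|_1\le\ell$.

### B Estimation Scheme and Memory-Universality

Estimate each moment
$$\Gamma_{ij}=E[\psi_i(W_0)\psi_j(W_0)],\qquad \gamma_i=E[X_0\psi_i(W_0)]$$
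by a median of its $L$ empirical means over $\mathcal B_1,\dots,\mathcal B_L$. Let $\hat c$ minimize $c^\top\hat\Gamma c-2c\cdot\hat\gamma$ over $\|c\|_1\le\ell$, and set $\hat m_N^{\rm net}=\operatorname{clip}(\sum_i\hat c_i\psi_i)$.

**ASSUMPTION 4.1 (bounded spectral norm)** *On $[-1,1]^q$ we have $m_q(x)=m_q(0)+\int(e^{iw\cdot x}-1)\zeta(w)\,dw$, where $\int\|w\|_1|\zeta(w)|\,dw\le R$.*

**THEOREM 4.1 (memory, norm and mixing rate are unknown)** *Under Assumptions 2.1, 2.2, 3.1 and 4.1, both $\hat m_N^{\rm net}$ and $\tilde m_N$ have risk at most $\Lambda^5N^{-\min\{1/2,b\}}$. For $R\ge R_0(q,\theta)$, the lower bound of Theorem 3.1 holds on this class with $b$ in place of $\kappa$. Hence the exponent is optimal for $\theta\le1$.*

The upper bound is proved in Sub-section VII.C and the lower bound in Sub-section VII.D.

## V Abstract Estimation Framework

### A An Abstract Bound for Penalized Least Squares

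Now let $\varphi_{p,i}:[-1,1]^p\to[-1,1]$ be arbitrary measurable functions, and keep (2), (3) and Figure 1. Define the index of resolvability
$$\mathcal R_N(\tau)=\min_\nu\{r(f_\nu,m_\infty)+\operatorname{pen}_\tau(\nu)\}.$$
Here dimension is divided by the full sample size. In [16, Theorem 5.2] it is divided by an effective size of order $N^{\beta/(\beta+1)}$.

**THEOREM 5.1** *Under Assumptions 2.1 and 2.2, for $0<\tau\le b$,*
$$E\,r(\hat m_N^\tau,m_\infty)\le C\big(1+\Lambda^3e^{-(b-\tau)\ell^{9/10}}\big)\mathcal R_N(\tau)+\Lambda^3N^{-b}.\tag{4}$$
*For all $0<\tau\le1$,*
$$E\,r(\hat m_N^\tau,m_\infty)\le C\mathcal R_N(\tau)+C\Lambda^3e^{-b\ell^{9/10}}.\tag{5}$$

For fixed $\tau<b$, the multiplier of $\mathcal R_N(\tau)$ in (4) is bounded.

### B An Abstract Bound for Selection

**THEOREM 5.2** *Let Assumptions 2.1 and 2.2 hold. In Figure 2, suppose that $H\le2\ell$ and that every procedure returns an $N^3$-Lipschitz function in the maximum norm. Let $\rho_j$ be the risk of $\mathcal A_j$ on $T$ observations. Then*
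$$E\,r(\hat Q_{\hat\jmath}^{0.5},m_\infty)\le C\min_j\rho_j+C\ell N^{-b}.$$

No complexity bound is imposed on the procedures. Both theorems are proved in Sub-section VII.B.

## VI Discussion

**REMARK 6.1 (related works)**

- Meir [14] studied memory selection under absolute regularity. Baraud, Comte and Viennet [3] obtained adaptive minimax rates, and treated order selection, under polynomial absolute regularity. Their setting has independent innovations and a design density bounded away from zero.
- Under the mixing condition of [16], Kengne and Wade [11] obtain $N^{-2s/(2s+q)}$ times a power of $\ln N$, for Hölder functions of known dimension, when $\beta\ge1$. For $\beta<1$ their bound retains the effective size $N^{\beta/(\beta+1)}$. Kurisu, Fukami and Koike [12] obtain near-minimax rates under exponential absolute regularity.
- Ziemann and Tu [20], building on Mendelson [15], combine a martingale bound with lower isometry. We follow that division of the argument. Their isometry result requires hypercontractivity and control of a total-variation dependency matrix.
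- Deb and Mukherjee [8] exhibit a trade-off between complexity and dependence in which the exponent $\theta/(1+\theta)$ appears. Brock and Nagler [5] obtain fast rates under polynomial mixing. Both use absolute regularity, supplemented by maximal correlation for localized bounds.
- Medians of block means under strong mixing are studied by Lovas and Tukora [13]. A matrix Bernstein inequality under geometric absolute regularity is given in [2].

We know of no earlier determination of the exponent $\kappa$, or of its attainment with unknown memory under strong mixing.

**REMARK 6.2 (borrowed tools)** The Gaussian integration in Theorem 5.1 is the method of mixtures; see [1]. The matrix $\Sigma$ in Lemma 7.2 is a log-determinant mean of the kind studied in [6]. Long stays in a rare set are a classical source of counterexamples for mixing sequences [10].

**REMARK 6.3 (limitations)** For $\theta\le\max\{1,2s/q\}$, our upper and lower bounds differ by a factor $N^{o(1)}$. The exact rate in Theorem 3.2(a) and the full range in Theorem 3.2(b) come from different estimators. We do not claim that the network exponent $1/2$ is optimal for $\theta>1$. The results are asymptotic, and neither $N_0$ nor the computational cost has been optimized.

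## VII Derivations

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For vectors, $|\cdot|$ is the Euclidean norm.

### A Inequalities for Strongly Mixing Observations

We use two published inequalities. First, let $U,V$ be bounded Hilbert-space variables, measurable with respect to $\sigma$-algebras $\mathcal G,\mathcal H$ whose strong mixing coefficient is at most $\alpha$. Then, by [9],
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\alpha\|U\|_\infty\|V\|_\infty.\tag{6}$$
Taking for $U$ the unit vector in the direction of $E[V\mid\mathcal G]-EV$ gives
$$E\big|E[V\mid\mathcal G]-EV\big|\le10\alpha\|V\|_\infty.\tag{7}$$

Second, let $M$ be the average of $B$ symmetric $D\times D$ martingale differences, each of norm at most 4. The matrix Azuma inequality [18, Theorem 7.1] gives
$$P(\|M\|>x)\le2D\exp(-Bx^2/128).\tag{8}$$

Assumptions 2.1 and 2.2 are in force throughout Sub-sections A and B.

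**LEMMA 7.1 (matrix averages)** *Let $Z_i$ be a fixed measurable function of $(X_t,W_t)_{t\in\mathcal B_i}$, with values in the symmetric $D\times D$ matrices. Suppose $EZ_i=0$, $\|Z_i\|\le1$ and $\ln D\le\ell^{3/2}$. Then*
$$P\Big(\Big\|\frac1L\sum_{i\le L}Z_i\Big\|>\frac1{20}\Big)\le\frac{N^{-b}}\Lambda .$$

PROOF: The sequence $(Z_i)$ is stationary. The mixing coefficient between any initial segment and the remaining terms is at most $\alpha_0=\alpha(T/2)\le N^{-\theta+o(1)}$. Set
$$B=\lceil\ell^4\rceil,\quad J=\lceil\ell^{3/4}\rceil,\quad\varrho=e^{-\ell^{3/4}},\quad t_j=\sqrt D\varrho^j,\quad\delta=10\alpha_0/\varrho,$$
so that $L=B^J$.

We recursively define centered matrices $H_j$, each a function of $Z_1,\dots,Z_{B^j}$, starting from $H_0=Z_1$. Put $\bar H_j=H_j1\{\|H_j\|_F\le t_j\}$. Let $\bar H_{j,i}$ be its copy computed from the $i$-th consecutive group of $B^j$ terms. With $\mathcal G_i=\sigma(Z_1,\dots,Z_{(i-1)B^j})$, define
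$$H_{j+1}=\frac1B\sum_{i\le B}\big(E[\bar H_{j,i}\mid\mathcal G_i]-E\bar H_j\big),\qquad M_{j+1}=\frac1B\sum_{i\le B}\big(\bar H_{j,i}-E[\bar H_{j,i}\mid\mathcal G_i]\big).$$
Thus
$$\frac1B\sum_{i\le B}\bar H_{j,i}=H_{j+1}+M_{j+1}+E\bar H_j.\tag{9}$$

By (7), $E\|H_{j+1}\|_F\le10\alpha_0t_j$. Since $H_0=\bar H_0$, Markov's inequality gives $P(H_j\ne\bar H_j)\le\delta$ for every $j$.

If $\|H_j\|\le y$ almost surely, then $EH_j=0$ implies $\|E\bar H_j\|\le\delta y$, and so $\|H_{j+1}\|\le(1+\delta)y$. As $J\delta\to0$, we have $\|H_j\|\le2$ for all $j\le J$. By (8),
$$P\big(\|M_j\|>1/(50J)\big)\le2D\exp(-\ell^{5/2}/C)\le1/N.$$

There are at most $2L$ groups over all levels. Outside an event of probability $2L(\delta+1/N)\le N^{-b}/\Lambda$, no copy of any $H_j$ is truncated, and every copy of every $M_j$ has norm at most $1/(50J)$. Telescoping (9) then gives
$$\Big\|\frac1L\sum_iZ_i\Big\|\le\frac1{50}+2J\delta+t_J.$$
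Since $t_J\le\exp(-\ell^{3/2}/2)$, the right side is at most $1/20$. $\square$

**LEMMA 7.2 (lower isometry)** *Let $\phi:[-1,1]^{\bar p}\to\mathbb R^D$ be measurable, with $|\phi|\le1$ and $\ln D\le\ell^{3/2}$. Write $\phi_t=\phi(W_t)$ and $\eta(a)=E[\operatorname{clip}(a\cdot\phi_0)^2]$. With probability at least $1-N^{-b}$, simultaneously for all $a\in\mathbb R^D$,*
$$\eta(a)\le\frac CN\sum_{t=\bar p+1}^N(a\cdot\phi_t)^2+\Lambda^2\Big(\frac{1+|a|^2}N\Big)^b.$$

PROOF: Fix a power of two $k$ with $2\bar p\le k\le T$. Put $n=T/k=2^J$, $\bar\alpha=R(k/2)^{-\theta}$ and
$$S_i=\frac In+\frac1T\sum_{t\in\mathcal B_i}\phi_t\phi_t^\top .$$

*Step 1: a deterministic matrix dominated by the sample.* On positive definite matrices, consider
$$\Sigma\mapsto E\ln\det(\Sigma+S_1)-\tfrac78\ln\det\Sigma.$$
This function is at least $\sum_i[\ln(\lambda_i+1/n)-\frac78\ln\lambda_i]$, where $\lambda_i$ are the eigenvalues of $\Sigma$. It therefore diverges when any eigenvalue tends to $0$ or $\infty$, and it has a minimizer $\Sigma$. The first-order condition gives
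$$E(\Sigma+S_1)^{-1}=\tfrac78\Sigma^{-1},\qquad\text{and hence}\qquad\Sigma^{-1}\preceq\tfrac87nI.$$

Let $\tilde S_i=\Sigma^{-1/2}S_i\Sigma^{-1/2}$ and $\Pi_i=I-(I+\tilde S_i)^{-1}$. Then $0\preceq\Pi_i\preceq I$, $\Pi_i\preceq\tilde S_i$ and $E\Pi_i=I/8$. Apply Lemma 7.1 to $\Pi_i-I/8$. With probability at least $1-N^{-b}/\Lambda$,
$$\Sigma\preceq\frac{14}L\sum_{i\le L}S_i.\tag{10}$$

We claim that, for every $a$,
$$\eta(a)\le Ca^\top\Sigma a+C\ell^2\bar\alpha.\tag{11}$$
This is a deterministic statement, so we may fix $a$. We may also assume $\ell^2\bar\alpha\le1$. Write $\eta=\eta(a)$, $\chi_t=\operatorname{clip}(a\cdot\phi_t)$ and $\delta=\ell\bar\alpha\le1/\ell$.

*Step 2: a trimmed average.* Split $\mathcal B_1$ into $k$ progressions of step $k$, each with $n$ terms. Along a progression, the mixing coefficient between earlier and later terms is at most $\bar\alpha$.

Start from $Y_0=\chi_t\Sigma^{-1/2}\phi_t$, with $t$ the first term. Given $Y_j$, a function of $2^j$ successive terms, define
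$$A_j=E|Y_j|^2,\qquad v_j=EY_j,\qquad\bar Y_j=Y_j1\{|Y_j|^2\le A_j/\delta\},\qquad Y_{j+1}=\tfrac12(\bar Y_j+\bar Y_j'),$$
where $\bar Y_j'$ is the copy of $\bar Y_j$ on the next $2^j$ terms. Each truncation has probability at most $\delta$, so $|v_j-v_{j+1}|\le\sqrt{\delta A_j}$. This bound and (6) give, respectively,
$$|v_{j+1}|^2\ge\tfrac34|v_j|^2-3\delta A_j,\qquad A_{j+1}\le\big(\tfrac12+\tfrac5\ell\big)A_j+\tfrac12|v_{j+1}|^2.$$
With $\gamma=\frac12+\frac{10}\ell\le\frac9{16}$, it follows that
$$A_{j+1}-2|v_{j+1}|^2\le\gamma A_j-\tfrac98|v_j|^2\le\gamma\big(A_j-2|v_j|^2\big).$$
Now $A_0\le\frac87n\eta$, and $\gamma^J\le C/n$ because $J\le2\ell$. Hence $A_J\le2|v|^2+C\eta$, where $v=v_J$.

Average the copies of $Y_J$ over the $k$ progressions. The result has the form
$$Y=\frac1T\sum_{t\in\mathcal B_1}w_t\chi_t\Sigma^{-1/2}\phi_t,\qquad w_t\in\{0,1\},\qquad P(w_t=0)\le J\delta.$$
It satisfies $EY=v$ and, by convexity, $E|Y|^2\le2|v|^2+C\eta$.

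*Step 3: proof of (11).* For every vector $z$, the Cauchy–Schwarz inequality gives
$$(z\cdot Y)^2\le\Big(\frac1T\sum_{t\in\mathcal B_1}\chi_t^2\Big)z^\top\tilde S_1z.$$
For $z=(I-\Pi_1)v=(I+\tilde S_1)^{-1}v$ we have $z^\top\tilde S_1z\le|v|^2$. Also $E|\Pi_1v|^2\le|v|^2/8$. Therefore
$$|v|^2=E[\Pi_1v\cdot Y]+E[(I-\Pi_1)v\cdot Y]\le|v|\sqrt{(2|v|^2+C\eta)/8}+|v|\sqrt\eta,$$
which implies $|v|\le C\sqrt\eta$. Since $\chi_t(a\cdot\phi_t)\ge\chi_t^2$ and $\chi_t^2\le1$,
$$\eta-J\delta\le(\Sigma^{1/2}a)\cdot v\le C\sqrt{\eta\,a^\top\Sigma a}.$$
This proves (11).

*Step 4: choice of $k$.* There are at most $2\ell$ admissible values of $k$. By (10) and (11), with probability at least $1-N^{-b}$, for all of them and all $a$,
$$\eta(a)\le\frac CN\sum_{t=\bar p+1}^N(a\cdot\phi_t)^2+C\Lambda\frac{k|a|^2}N+C\ell^2k^{-\theta}.$$
Put $y=(1+|a|^2)/N$. If $y>1$ the asserted bound is trivial. Otherwise choose $k$ between $2\bar py^{-1/(1+\theta)}$ and twice that number. This is admissible because $4\bar pN^{1/(1+\theta)}\le T$. The last two terms then sum to at most $\Lambda^2y^b$. $\square$

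**LEMMA 7.3 (scalar averages)** *Let $G_t=G(X_t,W_t)$ with $|G|\le4$, and let $\mu=EG_0$. Let $\bar G$ be the average of $G_t$ over $n$ consecutive times, where $T\le n\le N$. Then*
$$E|\bar G-\mu|\le C\ell n^{-\min\{1/2,b\}}.$$
*If $G\ge0$, then also $E(\mu-2\bar G)_+\le Cn^{-b}$.*

PROOF: Put $G_t^{(j)}=E[G_t\mid\mathcal F_{t-j}]-\mu$. For $j\ge2\bar p$, (7) gives $E|G_t^{(j)}|\le Cj^{-\theta}$. Choose powers of two $k_0\in[2\bar p,4\bar p]$ and $k\asymp n^{1/(1+\theta)}$.

For $j\ge k_0$, the variables $G_t^{(j)}-G_t^{(2j)}$ are centered, have second moment at most $Cj^{-\theta}$, and are uncorrelated at lags of $j$ or more. The variables $G_t^{(0)}-G_t^{(k_0)}$ are uncorrelated at lags of $k_0$ or more. Telescoping over $j=k_0,2k_0,\dots,k/2$ gives
$$E|\bar G-\mu|\le C\sqrt{k_0/n}+C\sum_j\sqrt{j^{1-\theta}/n}+Ck^{-\theta},$$
and the first bound follows.

For the second, assume $\mu>0$, and let $V$ be the average of $G_t^{(0)}-G_t^{(k)}$. Then $EV^2\le2kEG_0^2/n\le8k\mu/n$. Since $(2|V|-\mu)_+\le V^2/\mu$, we get $E(\mu-2\bar G)_+\le8k/n+Ck^{-\theta}$. $\square$

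### B Proofs of Theorems 5.1 and 5.2

Write $m_{\infty,t}=E[X_t\mid\mathcal F_{t-1}]$ and $\xi_t=X_t-m_{\infty,t}$. By Hoeffding's lemma, every bounded predictable sequence $(y_t)$ satisfies
$$E\exp\Big(\sum_t\xi_ty_t-\tfrac12\sum_ty_t^2\Big)\le1.\tag{12}$$

PROOF OF THEOREM 5.1: Let $n=N-\bar p$, let sums over $t$ run from $\bar p+1$ to $N$, and put $g_{\nu,t}=f_\nu(W_t)-m_{\infty,t}$. Define
$$\Phi(\nu)=\frac12\sum_t\xi_tg_{\nu,t}-\frac18\sum_tg_{\nu,t}^2-\frac n8\sum_{i\le M}(i/M)^dc_i^2.$$

Fix $(p,M,d)$. Integrate (12), with $y_t=g_{\nu,t}/2$, over independent centered Gaussian coefficients $c_i$ with precisions $\frac n4(i/M)^d$. Let $\Omega$ be the diagonal precision matrix, and let $K_{ij}=\sum_t\varphi_{p,i}(W_t)\varphi_{p,j}(W_t)$. Completing the square gives
$$E\Big[\Big(\frac{\det\Omega}{\det(\Omega+K/4)}\Big)^{1/2}\exp\Big(\max_{c\in\mathbb R^M}\Phi\Big)\Big]\le1.$$
By Hadamard's inequality and $K_{ii}\le n$,
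$$\frac{\det(\Omega+K/4)}{\det\Omega}\le\prod_{i\le M}\big(1+(M/i)^d\big)\le2^M\Big(\frac{M^M}{M!}\Big)^d\le e^{2dM}.$$
Consequently $Z=\max_\nu\{\Phi(\nu)-3(p+dM)\}$ satisfies $Ee^Z\le\sum_{p,M,d}e^{-3p-2dM}\le1$, so $EZ\le0$. For every $\nu$,
$$\frac2n\sum_t\xi_tg_{\nu,t}\le\frac1{2n}\sum_tg_{\nu,t}^2+\frac12\operatorname{pen}_\tau(\nu)+\frac{4Z}n.$$

Let $\nu^*$ attain $\mathcal R_N(\tau)$. Compare the criterion of Figure 1 at $\hat\nu$ and at $\nu^*$, and apply the last display at $\hat\nu$. The noise term at $\nu^*$ has mean zero, so
$$E\Big[\frac1n\sum_tg_{\hat\nu,t}^2+\operatorname{pen}_\tau(\hat\nu)\Big]\le2\mathcal R_N(\tau).\tag{13}$$

Next let $\phi$ have coordinates $\varphi_{p,i}/\sqrt{2\bar p\ell i}$, for $p\le\bar p$ and $i\le N$. Then $|\phi|\le1$, and $f_{\hat\nu}-f_{\nu^*}=a\cdot\phi$ with
$$|a|^2\le4\bar p\ell\big(|\hat\nu|_*^2+|\nu^*|_*^2\big)\le4\bar p\ell\big(2\ell+Nu(\hat\nu)+Nu(\nu^*)\big).$$
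Pointwise,
$$|\hat m_N^\tau-m_\infty|\le2|\operatorname{clip}(a\cdot\phi)|+|f_{\nu^*}-m_\infty|.$$
Apply Lemma 7.2 and (13), bounding the loss by 4 on the exceptional event. This gives
$$E\,r(\hat m_N^\tau,m_\infty)\le C\mathcal R_N(\tau)+\Lambda^3\big(N^{-b}+E[u(\hat\nu)^b]+u(\nu^*)^b\big).$$
By (2), $u\le e^{-\ell^{9/10}}$, which proves (5). If $\tau\le b$, then $u^b\le e^{-(b-\tau)\ell^{9/10}}\operatorname{pen}_\tau$, and (13) proves (4). $\square$

PROOF OF THEOREM 5.2: Define the deterministic quantiles
$$Q_j^\gamma(x)=\inf\{y:P(F_{j,1}(x)\le y)\ge\gamma\}.$$
Consider the events $\{F_{j,i}(x)\le Q_j^\gamma(x)\}$ and $\{F_{j,i}(x)<Q_j^\gamma(x)\}$, for all $j$, all grid points $x$, and $\gamma\in\{0.1,0.3,0.7,0.9\}$. Let $Z_i$ be the diagonal matrix of their centered indicators. Its dimension is $8H(2N^4+1)^{\bar p}\le\exp(\ell^{3/2})$.

By Lemma 7.1, outside an event of probability $N^{-b}$, all the corresponding frequencies are within $0.05$ of their means. Then, for every $j$ and at every point,
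$$Q_j^{0.1}\le\hat Q_j^{0.2}\le Q_j^{0.3}\le\hat Q_j^{0.5}\le Q_j^{0.7}\le\hat Q_j^{0.8}\le Q_j^{0.9}.\tag{14}$$
Write $m=m_{\bar p}$, and define the deterministic functions
$$G_j=\max_{\gamma\in\{0.3,0.7\}}(Q_j^\gamma-m)^2,\qquad G_j'=\max_{\gamma\in\{0.1,0.9\}}(Q_j^\gamma-m)^2.$$
Under (14),
$$(\hat Q_j^{0.5}-m)^2\le G_j\le(\hat Q_j^{0.2}-m)^2+(\hat Q_j^{0.8}-m)^2\le2G_j'.\tag{15}$$

At each $x$, the inequality $(F_{j,1}(x)-m(x))^2\ge G_j'(x)$ has probability at least $0.1$. Rounding changes an output by at most $1/N$. Also $r(f,m_\infty)=r(f,m)+r(m,m_\infty)$ for every $f$ of memory $\bar p$. Hence
$$EG_j'(W_0)\le20\rho_j+20N^{-2},\qquad r(m,m_\infty)\le\rho_j.\tag{16}$$

Let $P_n$ denote the average over the $n$ validation times, and put
$$D_j=P_n\big[(\hat Q_j^{0.2}-m_\infty)^2+(\hat Q_j^{0.8}-m_\infty)^2\big],\qquad g_j=\hat Q_j^{0.2}+\hat Q_j^{0.8}-2m_\infty.$$
The index $\hat\jmath$ minimizes $D_j-2P_n(\xi g_j)$. The values of $g_j$ are predictable at validation times, and $P_ng_j^2\le2D_j$. By (12) and Jensen's inequality, the variable
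$$Z=n\max_j\big\{\tfrac14|P_n(\xi g_j)|-\tfrac1{32}P_ng_j^2\big\}$$
has $EZ\le\ln(2H)$. Since $2|P_n(\xi g_j)|\le D_j/2+8Z/n$, we obtain $D_{\hat\jmath}\le3D_j+32Z/n$ for every $j$. The same exponential bound gives $EZ_+\le1+\ln(2H)$.

Together with (15), this shows that under (14),
$$P_nG_{\hat\jmath}\le C\big(P_nG_j'+P_n(m-m_\infty)^2+Z_+/n\big).$$
Writing $\mu_i=EG_i(W_0)$, we also have under (14)
$$r(\hat Q_{\hat\jmath}^{0.5},m)\le\mu_{\hat\jmath}\le2P_nG_{\hat\jmath}+\sum_{i\le H}(\mu_i-2P_nG_i)_+.$$
The functions $G_i$ are deterministic, so Lemma 7.3 bounds the expectation of the last sum by $CHN^{-b}$. Take expectations, use (16), and add $4N^{-b}$ for the failure of (14). $\square$

### C Proofs of Theorems 3.2, 3.3 and 4.1

**LEMMA 7.4 (a bound on the index of resolvability)** *Let Assumptions 2.2, 3.1 and 3.2 hold. For the trigonometric system and $0<y\le\kappa_0$,*
$$\mathcal R_N(\tau)\le CN^{-y}+C\,1_{\{\sigma<1\}}N^{-\tau(1+y-y/\sigma)}.$$

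PROOF: By the Sobolev extension theorem [17, Chapter VI] and a smooth cutoff, $m_q$ extends to a function supported in $(-2,2)^q$ with $W^{s,2}$ norm at most $C$. Expand this extension as $\sum_ic_i\varphi_{q,i}$. The frequency $w$ of the $i$-th function satisfies $i\le(2\|w\|_\infty+1)^q$, so Parseval's identity gives $\sum_ii^\sigma c_i^2\le C$.

Truncate the series at $M=\lceil N^{y/\sigma}\rceil$, and take $p=q$ and $d=\lceil\sigma\rceil$. Using the density bound for the first inequality,
$$r(f_\nu,m_\infty)\le CM^{-\sigma},\qquad\sum_{i\le M}(i/M)^dc_i^2\le CM^{-\sigma},\qquad|\nu|_*^2\le C\max\{1,M^{1-\sigma}\}.$$
In particular (2) holds. Since $y\le\kappa_0$, we have $M/N\le2N^{-y}$. Finally, $u(\nu)=0$ if $\sigma\ge1$, and $u(\nu)\le CN^{-(1+y-y/\sigma)}$ if $\sigma<1$. $\square$

PROOF OF THEOREM 3.2: (a) We have $1+\kappa_0-\kappa_0/\sigma=2\kappa_0$, so Lemma 7.4 gives $\mathcal R_N(1/2)\le CN^{-\kappa_0}$. The hypothesis means that $b>\max\{1/2,\kappa_0\}$. The claim now follows from (4).

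(b) The list of procedures contains a value $\tau\in[b-1/\ell,b]$. The inequality $\kappa\le\sigma\theta/(\sigma+\theta)$ is equivalent to $b(1+\kappa-\kappa/\sigma)\ge\kappa$. Apply Lemma 7.4 at sample size $T$ with $y=\kappa$. Replacing $b$ by $\tau$ costs a factor of at most $T^{1/\ell}\le e$, so $\mathcal R_T(\tau)\le CT^{-\kappa}$.

By (4), the risk of $\hat m_T^\tau$ is at most $C\Lambda^3T^{-\kappa}\le C\Lambda^4N^{-\kappa}$. The trigonometric outputs have Lipschitz constant at most $2\bar pT^2$, and the network output at most $\ell\bar pT$. Thus Theorem 5.2 applies and gives the result. $\square$

PROOF OF THEOREM 3.3: Fix $\varepsilon>0$. Martingale convergence gives $r(m_p,m_\infty)\to0$. Our trigonometric polynomials are uniformly dense in $C([-1,1]^p)$, and hence dense in $L^2$ of any probability measure on that cube. So some fixed polynomial $f$ has $r(f,m_\infty)\le\varepsilon$.

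Pad its coefficients with zeros to length $M=\lceil\sqrt N\rceil$, and take $d=1$. Its penalty tends to zero uniformly in $\tau$. Therefore $\sup_\tau\mathcal R_N(\tau)\to0$. Now apply (5), and then Theorem 5.2. $\square$

PROOF OF THE UPPER BOUND IN THEOREM 4.1: We use Barron's approximation theorem [4, Theorem 3], with $N$ units and weight scale $N$. Under Assumption 4.1, for any probability measure on $[-1,1]^q$, it provides a combination of logistic units such that:

- every unit has $\|w\|_1\le N$ and $|w_0|\le N$;
- the absolute values of the outer coefficients sum to at most $2R$;
- the $L^2$ distance to $m_q-m_q(0)$ is at most $2R\big(N^{-1/2}+(1+2\ln N)/N\big)$.

Rounding the weights to our grid changes this network by at most $C/N$. The unit with zero weights supplies the constant $m_q(0)$, whose size is at most $1+R$. Hence some admissible network has squared error at most $C/N$.

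By Lemma 7.3 and Markov's inequality, each block mean is within $\varepsilon=C\ell T^{-\min\{1/2,b\}}$ of its expectation with probability at least $0.9$. Apply Lemma 7.1 to the diagonal matrix of centered indicators of these events, whose dimension is at most $\exp(C\ell^{5/4})$. With probability at least $1-N^{-b}$, every median is within $\varepsilon$ of its target.

On that event the estimated quadratic criterion is within $(\ell^2+2\ell)\varepsilon$ of the true one, uniformly over $\|c\|_1\le\ell$. The true criterion equals $r(\sum_ic_i\psi_i,m_\infty)$ up to a constant. Clipping does not increase the error, so
$$E\,r(\hat m_N^{\rm net},m_\infty)\le C/N+C\ell^2\varepsilon+4N^{-b}\le\Lambda^2N^{-\min\{1/2,b\}}.$$
Using this at sample size $T$ in Theorem 5.2 gives the bound for $\tilde m_N$. $\square$

### D Proofs of the Lower Bounds

We construct processes that occasionally repeat a pattern for a long time. The predictor is carried by random signs.

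*The construction.* Fix disjoint closed intervals $I_0,\dots,I_q\subset(1/2,1)$ of length $\lambda=1/(4q+4)$. Let $\mathcal Q_1,\dots,\mathcal Q_K$ be disjoint open cubes of side $h$ in $I_1\times\dots\times I_q$, and let $\mathcal Q_j'$ be the concentric cubes of side $h/2$. By translating and scaling one smooth bump, choose functions $0\le\chi_j\le1$ supported in $\mathcal Q_j$ and equal to 1 on $\mathcal Q_j'$. For $0<\eta\le1/4$ and $\omega\in\{0,1\}^K$, put $g_\omega=\eta\sum_j\omega_j\chi_j$.

Fix $k\ge2$ and $\varepsilon\in(0,1]$. Declare each integer time a renewal independently with probability $1/k$. At each renewal draw an independent label, which stays in force until the next renewal. With probability $1-\varepsilon$ the label is "free". Otherwise it is a pair $(z,\iota)$, with $z$ uniform on $\bigcup_j\mathcal Q_j'$ and $\iota$ independently uniform modulo $q$.

At renewal times, and under a free label, draw $U_t$ independently and uniformly from $I_0$. At all other times set $U_t=z_i$, where $i\equiv t+\iota\pmod q$. The process $U$ is stationary, and its law does not depend on $\omega$.

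Given $U$, choose $X_t=\pm U_t$ independently, with
$$P(X_t=U_t\mid U)=\tfrac12\big(1+g_\omega(U_{(t-q,t-1)})/U_t\big)\in[\tfrac12,\tfrac34].$$
Then Assumptions 2.2 and 3.1 hold with $m_q(x)=g_\omega(|x_1|,\dots,|x_q|)$.

*Membership in the class.* The squared Sobolev norm of $m_q$ is at most $C\eta^2Kh^{q-2s}$.

Given the renewal times in a window of length $q$, the window splits into renewal values and runs governed by independent labels. A run under a non-free label lists distinct coordinates of $z$. Each piece therefore has density at most $C(1+\varepsilon/(Kh^q))$. Attaching signs does not increase the density bound.

Let $\pi$ be the law of a label, and let $\Theta_t$ be the label in force at time $t$. For $j>q$, the sequence $(X_t)_{t\ge j}$ is a function of $\Theta_{j-q-1}$ and of independent randomness at times $j-q$ and later. Given all randomness up to time 0, the label $\Theta_{j-q-1}$ has law
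$$\pi+(1-1/k)^{j-q-1}(\delta_{\Theta_0}-\pi).$$
The expected total variation distance between $\delta_{\Theta_0}$ and $\pi$ is at most $2\varepsilon$. Hence, for $j\ge2q+2$,
$$\alpha(j)\le2\varepsilon e^{-j/(2k)}\le C\varepsilon k^\theta j^{-\theta}.$$
All these processes thus lie in $\mathcal P(q,s,\theta,R_0)$, provided that
$$\eta^2Kh^{q-2s},\qquad\frac{\varepsilon}{Kh^q},\qquad\varepsilon k^\theta\tag{17}$$
are bounded in terms of $q,s,\theta$ only.

*Reduction to testing.* A window of $U$ lies in $\mathcal Q_j$ exactly when it contains no renewal and its label has $z\in\mathcal Q_j'$ and the matching phase. The window then equals $z$. This event has probability $(1-1/k)^q\varepsilon/(qK)$.

Each sign has conditional probability at least $1/4$. So, for every $\omega$, the law of $X_{(-p,-1)}$ dominates $2^{-p}$ times the law obtained with fair signs.

Reveal $(U_t)_{1-q\le t\le N}$ to the estimator. Let $\Delta$ be the largest total variation distance between the laws of the data for two values of $\omega$ that differ in one coordinate. Assouad's argument [19, Chapter 2], applied to the loss under the fair-sign law, gives
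$$\max_\omega E\,r(\hat m,m_\infty)\ge C^{-1}2^{-p}\eta^2\varepsilon(1-\Delta).\tag{18}$$

We have two bounds on $\Delta$. The Kullback–Leibler divergence between neighboring laws is at most $CN\eta^2\varepsilon/K$, so the Bretagnolle–Huber inequality [19, Chapter 2] gives
$$1-\Delta\ge\tfrac12\exp(-CN\eta^2\varepsilon/K).\tag{19}$$
Also, two laws that differ in coordinate $j$ can be coupled to agree unless some label in force during $[1-q,N]$ has $z\in\mathcal Q_j'$. For $k,q\le N$ this gives
$$\Delta\le\Big(1+\frac{N+q}k\Big)\frac\varepsilon K\le\frac{3N\varepsilon}{kK}.\tag{20}$$

PROOF OF THEOREM 3.1: We make three choices of the parameters.

1. Take $k=2$, $\varepsilon=1$, $h=\lambda/\lceil N^{1/(2s+q)}\rceil$, $K=(\lambda/h)^q$ and $\eta=h^s$. The quantities in (17) are bounded, and so is $N\eta^2/K$. By (18) and (19), the risk is at least $C^{-1}2^{-p}N^{-\kappa_0}$.

2. Take $K=1$, $h=\lambda$, $\eta=1/4$, $k=N^{1/(1+\theta)}$ and $\varepsilon=k^{-\theta}/6$. The quantities in (17) are bounded, and (20) gives $\Delta\le1/2$. The risk is at least $C^{-1}2^{-p}N^{-b}$.

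3. If $\sigma<1$, take $\eta=1/4$ and
$$k=N^{\sigma/(\sigma+\theta)},\qquad\varepsilon=k^{-\theta}/6,\qquad h=\lambda/\lceil(N/k)^{1/q}\rceil,\qquad K=\lceil Nk^{-1-\theta}\rceil.$$
The cubes fit because $K\le\lceil N/k\rceil\le(\lambda/h)^q$. Since $Nk^{-1-\theta}\ge1$, we have $Kh^q\asymp k^{-\theta}\asymp h^{2s}$, so the quantities in (17) are bounded. Again (20) gives $\Delta\le1/2$. The risk is at least $C^{-1}2^{-p}N^{-\sigma\theta/(\sigma+\theta)}$.

When $\sigma\ge1$ we have $\sigma\theta/(\sigma+\theta)\ge b$, and the third choice is not needed. The largest of these lower bounds is the one asserted. $\square$

PROOF OF THE LOWER BOUND IN THEOREM 4.1: In the second choice above, $m_q$ is either zero or a fixed smooth function of compact support. It therefore satisfies Assumption 4.1 for $R\ge R_0(q,\theta)$. $\square$

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

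[2] M. Banna, F. Merlevède, and P. Youssef, "Bernstein-type inequality for a class of dependent random matrices," *Random Matrices Theory Appl.*, vol. 5, 2016.

[3] Y. Baraud, F. Comte, and G. Viennet, "Adaptive estimation in autoregression or β-mixing regression via model selection," *Ann. Statist.*, vol. 29, pp. 839–875, 2001.

[4] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[5] T. Brock and T. Nagler, "Fast rates for nonstationary weighted risk minimization," arXiv:2602.05742, 2026.

[6] Z. Chebbi and M. Moakher, "Means of Hermitian positive-definite matrices based on the log-determinant α-divergence function," *Linear Algebra Appl.*, vol. 436, pp. 1872–1889, 2012.

[7] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991. (Origin of the index of resolvability used in Section V.)

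[8] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning — an empirical process approach," arXiv:2401.08978, 2024.

[9] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Ann. Probab.*, vol. 10, pp. 689–701, 1982.

[10] P. Doukhan, P. Massart, and E. Rio, "The functional central limit theorem for strongly mixing processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 30, pp. 63–82, 1994.

[11] W. Kengne and M. Wade, "Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality," arXiv:2406.08321, 2024.

[12] D. Kurisu, R. Fukami, and Y. Koike, "Adaptive deep learning for nonlinear time series models," *Bernoulli*, vol. 31, 2025.

[13] A. Lovas and M. Tukora, "Robust nonparametric methods for α-mixing sequences via median-of-means," arXiv:2610.15974, 2026.

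[14] R. Meir, "Nonparametric time series prediction through adaptive model selection," *Machine Learning*, vol. 39, pp. 5–34, 2000.

[15] S. Mendelson, "Learning without concentration," *Proc. Conference on Learning Theory*, 2014.

[16] D. S. Modha and E. Masry, "Memory-universal prediction of stationary random processes," *IEEE Trans. Inform. Theory*, vol. 44, pp. 117–133, 1998.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] I. Ziemann and S. Tu, "Learning with little mixing," *Advances in Neural Information Processing Systems*, vol. 35, 2022.
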